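\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Ing}{Ing}
\DeclareMathOperator{\id}{id}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title[Abelian group representability and direct powers]{Abelian Group Representability for Three and Four Subgroups and for Direct Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite group $G$ is abelian group representable for $n$ if the entropic vector of any $n$ of its subgroups is also that of $n$ subgroups of an abelian group. Thomas, Markin and Oggier proved that for $n=2$ these groups are the nilpotent ones. We show that the answer is the same for $n=3$, and that for $n=4$ one obtains exactly the nilpotent groups in which all quadruples of subgroups satisfy the Ingleton inequality. A group is representable for all $n$ precisely when it has a subgroup preserving bijection onto an abelian group. Our main result concerns direct powers: for each fixed $n\ge 50$, all direct powers of $G$ are representable for $n$ if and only if some group word in two variables defines an abelian group law on $G$. For metabelian $p$-groups, and for all $p$-groups when $p\le 3$, this means that the nilpotency class is less than $p$. In particular, for $n\ge 50$ the bound on the class in a theorem of Paajanen is sharp for every prime.
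\end{abstract}

\maketitle

\section{Introduction}

The joint entropies $H(X_\Ac)$ of discrete random variables $X_1,\ldots,X_n$, where $\Ac$ runs through the subsets of $\Nc=\{1,\ldots,n\}$, form their \emph{entropic vector}. Such vectors govern the rates achievable in network coding, and groups are a rich source of them. All groups in this paper are finite. Given subgroups $G_1,\ldots,G_n$ of a group $G$, let $X_i$ be the left coset of $G_i$ containing one uniformly chosen element of $G$. Then
\[
H(X_\Ac)=\log[G:G_\Ac],\qquad\text{where } G_\Ac=\bigcap_{i\in\Ac}G_i,\quad G_\emptyset=G.
\]
Chan and Yeung \cite{CY} showed that these vectors generate the same closed convex cone as all entropic vectors. Abelian groups generate a smaller cone when $n\ge4$, since any four subgroups of an abelian group satisfy the \emph{Ingleton inequality} \cite{Chan}
\begin{equation}\label{eq:ing}
|G_1||G_2||G_{34}||G_{123}||G_{124}|\ \ge\ |G_{12}||G_{13}||G_{14}||G_{23}||G_{24}|.
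\end{equation}
To single out the groups which give nothing beyond abelian groups, Thomas, Markin and Oggier made the following definition.

\begin{defn}\cite{TMO}
An abelian group $A$ with subgroups $A_1,\ldots,A_n$ \emph{represents} $(G,G_1,\ldots,G_n)$ if $[A:A_\Ac]=[G:G_\Ac]$ for all $\Ac\subseteq\Nc$. The group $G$ is \emph{abelian group representable for $n$}, or just \emph{representable for $n$}, if every list of $n$ subgroups of $G$ is represented in this way. It is \emph{uniformly} representable if one group $A$ serves for all lists.
\end{defn}

We allow repeated, trivial and improper subgroups, so representability for $n$ implies representability for smaller $n$. We may always assume that
\begin{equation}\label{eq:norm}
|A_\Ac|=|G_\Ac|\quad\text{for all }\Ac\subseteq\Nc,\text{ including }\Ac=\emptyset.
\end{equation}
Indeed, factor out $A_\Nc$, and then multiply $A$ and every $A_i$ by a cyclic group of order $|G_\Nc|$.

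The main theorem of \cite{TMO} settles the case $n=2$.

\begin{thm}\cite{TMO}\label{thm:tmo}
The groups representable for $n=2$ are exactly the nilpotent groups.
\end{thm}

That paper also treats groups of order $p^3$ for $n=3$, and dihedral, quasi-dihedral and dicyclic $2$-groups for all $n$. It asks for a numerical criterion when $n>2$, and asks which $p$-groups are representable. Using the Lazard correspondence, Paajanen found a general sufficient condition.

\begin{thm}\cite{Paa}\label{thm:paa}
A $p$-group of nilpotency class less than $p$ is uniformly representable for all $n$.
\end{thm}

In the negative direction, Kiss and P\'alfy \cite{KP} constructed a lattice of normal subgroups which does not embed in the subgroup lattice of an abelian group. Khazaei \cite{Kha} recently gave sixteen normal subgroups of a $2$-group of class two which violate an information inequality valid for abelian groups. So not every $2$-group is representable for $n=16$.

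Our aim is to obtain conditions which are both necessary and sufficient. One of them involves a notion studied by Cooper \cite{Coo}, Groves \cite{Gro} and Khukhro \cite{Khu}.

\begin{defn}
A group $G$ is \emph{verbally abelian} if there is a group word $w(x,y)$ such that the operation $x\oplus y=w(x,y)$ makes the set $G$ an abelian group.
\end{defn}

We prove the following.
\begin{itemize}
\item
Three and four subgroups (Section \ref{sec:four}). A group is representable for $n=3$ if and only if it is nilpotent. It is representable for $n=4$ if and only if it is nilpotent and \eqref{eq:ing} holds for all quadruples of its subgroups.
\item
All $n$ (Section \ref{sec:all}). A group is representable for all $n$ if and only if it has a subgroup preserving bijection onto an abelian group. Sufficiency is due to \cite{TMO}.
\item
Direct powers (Section \ref{sec:powers}). For each $n\ge50$, all direct powers of $G$ are representable for $n$ if and only if $G$ is verbally abelian. This is our main theorem. The key step is that $50$ subgroups of a suitable power of $G$ encode all subgroups of $G$, whatever the group $G$ is.
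\item
Explicit families (Section \ref{sec:meta}). If the Sylow $p$-subgroups of $G$ are metabelian for all $p\ge5$, the last condition says that $G$ is nilpotent and that for every $p$ its Sylow $p$-subgroup has class less than $p$. Hence for $n\ge50$ the bound in Theorem \ref{thm:paa} is sharp for every prime. For $p=2$ this sharpness already follows from \cite{Kha}.
\end{itemize}

\section{Abelian Group Representability for Three and Four Subgroups}
\label{sec:four}

In this section we extend Theorem \ref{thm:tmo} to $n=3$ and $n=4$. The cone cut out by the Ingleton inequalities is well understood. Representability is an exact notion, so we need to understand its integer points, one prime at a time.

Let $\Nc=\{1,2,3,4\}$, and write unions by juxtaposition. A function $h$ on the subsets of $\Nc$ with $h(\emptyset)=0$ is a \emph{polymatroid} if the \emph{elemental forms}
\[
[i]=h(\Nc)-h(\Nc\setminus i),\qquad
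(ij|\Ac)=h(i\Ac)+h(j\Ac)-h(\Ac)-h(ij\Ac)
\]
are nonnegative, where $i,j\notin\Ac$ are distinct. Put $(ij)=(ij|\emptyset)$ and
\[
\Ing(h)=(12|3)+(12|4)+(34)-(12).
\]
A polymatroid is \emph{Ingleton} if $\Ing\ge0$ after every permutation of $\Nc$. The function $h(\Ac)=\log[G:G_\Ac]$ is a polymatroid, and for it $\Ing(h)\ge0$ is the inequality \eqref{eq:ing}. We say that $h$ is \emph{linear} over a field if $h(\Ac)=\dim\sum_{i\in\Ac}U_i$ for some subspaces $U_i$ of a vector space over that field. Direct sums show that this property is preserved by addition.

Let $\Rc$ consist of the following $35$ polymatroids, where $\emptyset\ne I\subseteq\Nc$ and $i\ne j$:
\begin{align*}
\rho_I(\Ac)&=\min(1,|\Ac\cap I|), & \tau_i(\Ac)&=\min(2,|\Ac\setminus i|),\\
\mu(\Ac)&=\min(2,|\Ac|), & \nu(\Ac)&=\min(3,|\Ac|),\\
\alpha_i(\Ac)&=\min(2,|\Ac|+\rho_i(\Ac)), & \beta_i(\Ac)&=\min(3,|\Ac|+\rho_i(\Ac)),\\
\pi_{ij}(\Ac)&=\min(2,|\Ac\setminus ij|+\rho_{ij}(\Ac)).
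\end{align*}

\begin{thm}\cite{MS,HRSV}\label{thm:rays}
The Ingleton polymatroids on $\Nc$ are the nonnegative real combinations of the members of $\Rc$.
\end{thm}

\begin{lem}\label{lem:integer}
Every integer-valued Ingleton polymatroid $h$ is a sum of members of $\Rc$, repetitions being allowed.
\end{lem}

\begin{proof}
Let $\omega$ be the polymatroid equal to $2$ on singletons, to $3$ on pairs other than $34$, and to $4$ on the remaining nonempty sets. Then $\Ing(\omega)=-1$. We use the following expansion (see \cite{MS,MC}), valid for every function $f$ with $f(\emptyset)=0$, the forms being evaluated at $f$:
\begin{equation}\label{eq:basis}
\begin{split}
f={}&-\Ing(f)\,\omega+\textstyle\sum_i[i]\rho_i+(13|2)\rho_{13}+(14|2)\rho_{14}+(23|1)\rho_{23}+(24|1)\rho_{24}\\
&+(12|4)\rho_{123}+(12|3)\rho_{124}+(34)\rho_{1234}+(34|2)\tau_1+(34|1)\tau_2+(12|34)\nu.
\end{split}
\end{equation}
It holds because the space of such $f$ has dimension $15$, and each of the $15$ coefficient forms is $1$ on the function it multiplies and $0$ on the other $14$.

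\smallskip
\noindent{\bf Claim.} \emph{If $r\in\Rc$ and $\Ing(r)>0$, then $r+\omega$ is a sum of members of $\Rc$.}

If $\Ing(r)=1$, apply \eqref{eq:basis} to $r+\omega$. Up to the symmetries $1\leftrightarrow2$ and $3\leftrightarrow4$, the members with $\Ing(r)>1$ are $\mu,\alpha_3,\beta_1,\pi_{34}$. For these,
\begin{align*}
\mu+\omega&=\rho_{123}+\rho_{14}+\rho_{24}+\beta_3, &
\alpha_3+\omega&=\rho_{1234}+\rho_{13}+\rho_{23}+\beta_4,\\
\beta_1+\omega&=\rho_{123}+\rho_{14}+\rho_{24}+\tau_2+\tau_4, &
\pi_{34}+\omega&=\textstyle\sum_{i<j}\rho_{ij}.
\end{align*}
This proves the claim.

\smallskip
We now use induction on $h(\Nc)$. Let $h\neq0$, and let $r\in\Rc$ have a positive coefficient in an expression of $h$ given by Theorem \ref{thm:rays}. Every elemental form is $0$ or $1$ at $r$. Indeed, $(ij|\Ac)\le\min(r(i),r(j))$ and $[i]\le r(i)$, at most one $i$ has $r(i)>1$, and for that $i$ we have $[i]=0$. A form which is positive at $r$ is a positive integer at $h$. Hence $h-r$ is a polymatroid. If it is Ingleton, we are done by induction.

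Otherwise we may assume $\Ing(h-r)<0$. Applying \eqref{eq:basis} to $h-r$ gives $h=a\omega+f$, with $a\ge0$ an integer and $f$ a sum of members of $\Rc$. Take such an expression with $a$ minimal. If $a>0$, then $\Ing(f)=\Ing(h)+a>0$. So the claim applies to some summand of $f$, and $a$ can be lowered. Thus $a=0$.
\end{proof}

\begin{lem}\label{lem:linear}
An integer-valued Ingleton polymatroid $h$ is linear over $\F_p$, except possibly when $p=2$ and $h=\mu+\sum_i c_i\rho_i$ with integers $c_i\ge0$.
\end{lem}

\begin{proof}
All members of $\Rc$ other than $\mu$ are linear over every field. Those of rank at most two need at most three distinct lines in a plane. In dimension three, take the coordinate axes together with the line through $(1,1,1)$ for $\nu$, or with the plane $x+y+z=0$ for $\beta_4$. The function $\mu$ is linear over every field with at least three elements. By Lemma \ref{lem:integer}, this settles odd $p$.

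Restricting scalars from $\F_{2^k}$ shows that $k\mu$ is linear over $\F_2$ for $k\ge2$. So it remains to realize $\mu+r$ over $\F_2$ for each $r\in\Rc$ other than $\mu,\rho_1,\ldots,\rho_4$. Up to symmetry this is done in the table below, where $a,b,c,d,e$ are independent vectors.
\[
\begin{array}{c|llll}
r&U_1&U_2&U_3&U_4\\\hline
\rho_{12}&\langle a,b\rangle&\langle a,c\rangle&\langle b+c\rangle&\langle a+b+c\rangle\\
\rho_{123}&\langle a,b\rangle&\langle a,c\rangle&\langle b,c\rangle&\langle a+b+c\rangle\\
\rho_{1234}&\langle a,b\rangle&\langle a,c\rangle&\langle b,c\rangle&\langle a+b,a+c\rangle\\
\tau_4&\langle a,b\rangle&\langle c,d\rangle&\langle a+c,b+d\rangle&\langle a+d\rangle\\
\alpha_4&\langle a,b\rangle&\langle c,d\rangle&\langle a+c,b+d\rangle&\langle b,c,a+d\rangle\\
\pi_{34}&\langle a,b\rangle&\langle c,d\rangle&\langle a+c,b+d\rangle&\langle a+c,b+c+d\rangle\\
\nu&\langle a,b\rangle&\langle c,d\rangle&\langle a+c,e\rangle&\langle a+d,b+e\rangle\\
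\beta_4&\langle a,b\rangle&\langle c,d\rangle&\langle a+c,e\rangle&\langle a+d,b+c,a+e\rangle
\end{array}
\]
\end{proof}

The exceptional functions do not come from groups.

\begin{lem}\label{lem:exception}
For four subgroups of a group $G$, the function $\log_2[G:G_\Ac]$ is never of the form $\mu+\sum_ic_i\rho_i$.
\end{lem}

\begin{proof}
Suppose it is. Choose left cosets $y_i$ of $G_i$ uniformly and independently. Let $\Ec_\Ac$ be the event that the $y_i$ with $i\in\Ac$ have a common element. Then
\[
P(\Ec_\Ac)=[G:G_\Ac]\Big/\prod_{i\in\Ac}[G:G_i]=2^{\mu(\Ac)-|\Ac|},
\]
which is $1,\frac12,\frac14$ for $|\Ac|=2,3,4$. So $y_1\cap y_2$ is always a coset of $G_{12}$. It meets $[G_{12}:G_{123}]$ cosets of $G_3$, which is half of them, and likewise half of the cosets of $G_4$. Thus $\Ec_{123}\cap\Ec_{124}$ has probability $\frac14$. It contains $\Ec_\Nc$, so it equals $\Ec_\Nc$. The same holds for any two triples. The union of the four events $\Ec_\Ac$ with $|\Ac|=3$ then has probability $\frac14+4\cdot\frac14>1$, a contradiction.
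\end{proof}

\begin{thm}\label{thm:four}
Let $G$ be a group of order $\prod_pp^{m_p}$.
\begin{enumerate}
\item $G$ is representable for $n=3$ if and only if it is nilpotent.
\item $G$ is representable for $n=4$ if and only if it is nilpotent and every quadruple of its subgroups satisfies \eqref{eq:ing}.
\end{enumerate}
In either case, a representable $G$ is uniformly represented by $\prod_p\F_p^{m_p}$.
\end{thm}

\begin{proof}
The conditions are necessary by Theorem \ref{thm:tmo}, and because \eqref{eq:ing} holds in abelian groups and depends only on indices.

Every subgroup of a nilpotent group is the product of its intersections with the Sylow subgroups. So for sufficiency we may assume $|G|=p^m$. Then $h(\Ac)=\log_p[G:G_\Ac]$ is integer-valued. In case (2) it is Ingleton by assumption. In case (1), put $G_4=G$. Then, after any permutation of $\Nc$, the term $(12)$ either vanishes or equals one of $(12|3)$ and $(12|4)$, so $h$ is again Ingleton.

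By Lemmas \ref{lem:linear} and \ref{lem:exception}, $h$ is linear over $\F_p$. Since $h(\Nc)\le m$, the subspaces $U_i$ may be taken in the dual of $A=\F_p^m$. Their annihilators $A_i\le A$ satisfy $[A:A_\Ac]=p^{h(\Ac)}$.
\end{proof}

Part (1) can also be deduced from the known description of polymatroids on three elements; see \cite{HRSV,Csi}. Craven \cite{Cra} proved that \eqref{eq:ing} always holds in metacyclic groups. Hence, for instance, every metacyclic nilpotent group is representable for $n=4$.

\section{Abelian Group Representability for All $n$}
\label{sec:all}

In this section the number of subgroups is unrestricted. A bijection between groups is \emph{subgroup preserving} if it maps every subgroup onto a subgroup. Such maps were used in \cite{TMO} to prove representability. We first show that this method is always available.

\begin{thm}\label{thm:bij}
A group $G$ is representable for all $n$ if and only if there is a subgroup preserving bijection $\psi$ from $G$ onto an abelian group $A$. In that case $A$ represents $G$ uniformly, and all subgroups of $G$ are representable for all $n$.
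\end{thm}

\begin{proof}
A bijection preserves cardinalities and intersections, and $\psi$ can be restricted to subgroups. So only the existence of $\psi$ needs proof.

Represent the list of all subgroups $H\le G$ by subgroups $A_H\le A$, normalized as in \eqref{eq:norm}. Comparing orders gives $A_G=A$ and $A_H\cap A_K=A_{H\cap K}$. So for each $a\in A$ there is a least subgroup $H(a)$ with $a\in A_{H(a)}$. For every $H\le G$,
\[
\sum_{K\le H}|\{a\in A:H(a)=K\}|=|A_H|=|H|=\sum_{K\le H}|\{x\in G:\langle x\rangle=K\}|.
\]
By induction on $|H|$, the two sums agree term by term. Hence there is a bijection $\psi$ with $H(\psi(x))=\langle x\rangle$ for all $x$. It maps each $H$ onto $A_H$.
\end{proof}

The next lemma transfers endomorphisms as well as subgroups to an abelian group. It uses the classical device of encoding a map by its graph, as in the coordinatization arguments of von Staudt and von Neumann. Maps are composed from right to left.

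\begin{lem}\label{lem:transfer}
Let $X$ be a group, $\Fc$ a list of $r$ endomorphisms of $X$ which includes $\id$, and $\Yc$ a list of $s$ subgroups of $X$. Suppose that $X^4$ is representable for $n=4+4r+2s$. Then there is an abelian group $\wt X$ of order $|X|$, with endomorphisms $\wt f$ $(f\in\Fc)$ and subgroups $\wt Y$ $(Y\in\Yc)$, such that $\wt{\id}=\id$ and the following sets have the same size as their counterparts defined in $\wt X$:
\begin{itemize}
\item[(a)] $\{x\in Y: f_1f_2(x)=f_3f_4(x)\}$;
\item[(b)] $Y\cap f_1^{-1}(Y')$ and $Y\cap f_1^{-1}(Y')\cap\ker f_2$;
\item[(c)] $\{(x,y)\in X^2:f_1(x)=f_2(y)\}$.
\end{itemize}
Here $f_i\in\Fc$, and each of $Y,Y'$ is a member of $\Yc$, the trivial subgroup or the whole group.
\end{lem}

\begin{proof}
Each of the following $4+4r+2s$ conditions defines a subgroup of $X^4$:
\begin{gather*}
x_i=1\quad(1\le i\le4),\qquad x_1\in Y,\quad x_2\in Y\quad(Y\in\Yc),\\
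x_j=f(x_i)\quad(f\in\Fc,\ ij\in\{12,13,24,34\}).
\end{gather*}
Represent these subgroups in an abelian group $A$, normalized as in \eqref{eq:norm}. Inclusions between intersections of the subgroups are preserved, because $P\subseteq Q$ means $|P\cap Q|=|P|$.

Let $N_i\le A$ correspond to $x_i=1$, and put $Q_i=A/N_i$. Then $|Q_i|=|X|$ and $\bigcap_i N_i=0$, so $A=Q_1\times\cdots\times Q_4$. The subgroup $\Gamma$ corresponding to $x_j=f(x_i)$ contains $N_i\cap N_j$. It is therefore the preimage of a subgroup of order $|X|$ in $Q_i\times Q_j$. Since $\Gamma\cap N_i\subseteq N_j$, that subgroup is the graph of a homomorphism $f_{ij}:Q_i\to Q_j$. For $f=\id$ we also have $\Gamma\cap N_j\subseteq N_i$, so $\id_{ij}$ is an isomorphism. Use $\id_{12},\id_{13},\id_{24}$ to identify all $Q_i$ with one group $\wt X$.

If $ff'=gg'$ with $f,f',g,g'\in\Fc$, then the system
\[
x_2=f'(x_1),\quad x_4=f(x_2),\quad x_3=g'(x_1),\quad x_4=g(x_3)
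\]
has $|X|$ solutions, and so $f_{24}f'_{12}=g_{34}g'_{13}$. Taking all four maps to be $\id$ shows that $\id_{34}$ is the identity. The relations $\id f=f\id$, $f\id=\id f$ and $\id f=\id f$ then give $f_{12}=f_{34}$, $f_{24}=f_{13}$ and $f_{12}=f_{13}$. Call the common map $\wt f$.

For $i=1,2$, the subgroup corresponding to $x_i\in Y$ contains $N_i$, so it is the preimage of a subgroup $Y_i\le\wt X$ of order $|Y|$. The system $x_1\in Y$, $x_2\in Y$, $x_2=x_1$ gives $|Y_1\cap Y_2|=|Y|$. Put $\wt Y=Y_1=Y_2$.

Every system of the listed conditions now has equally many solutions in $X^4$ and in $\wt X^4$. Each set in (a)--(c) is counted by such a system, up to a factor $|X|$ for each unused variable.
\end{proof}

In particular, (a) preserves identities $f_1f_2=f_3f_4$ on $Y$. Part (b) preserves orders, inclusions, and inclusions $f_1(Y)\subseteq Y'$. Part (c) preserves inclusions $f_1(X)\subseteq f_2(X)$, since such an inclusion means that the set in (c) has $|X||\ker f_2|$ elements.

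\begin{pro}\label{pro:word}
If every direct power of $G$ is representable for all $n$, then $G$ is verbally abelian.
\end{pro}

\begin{proof}
Let $F$ be the group of maps $G^3\to G$ generated by the projections $x_1,x_2,x_3$. This is the free group of rank three in the variety generated by $G$, so any choice of images of the $x_i$ in $F$, or in $G$, extends to a homomorphism. The group $F^4$ embeds in a power of $G$, so it is representable for all $n$ by Theorem \ref{thm:bij}. Apply Lemma \ref{lem:transfer} to all endomorphisms and all subgroups of $F$. Then $f\mapsto\wt f$ respects composition, and $Y\mapsto\wt Y$ respects orders and intersections.

The cyclic group $C=\langle x_1\rangle$ is not the union of its proper subgroups. By inclusion--exclusion, some $b\in\wt C$ lies in no $\wt Y$ with $Y$ a proper subgroup of $C$. Given endomorphisms $f,f'$ of $F$, let $Y=\{c\in C:f(c)=f'(c)\}$. By (a), the maps $\wt f$ and $\wt{f'}$ agree on $\wt Y\subseteq\wt C$, and they agree at exactly $|Y|$ points of $\wt C$. Hence
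\[
\wt f(b)=\wt{f'}(b)\iff b\in\wt Y\iff Y=C\iff f(x_1)=f'(x_1).
\]
So $\psi(f(x_1))=\wt f(b)$ defines an injection $\psi:F\to\wt F$, which must be a bijection. It satisfies $\psi f=\wt f\psi$ for all $f$.

Pull back the addition of $\wt F$ to an operation $\oplus$ on $F$. Every endomorphism of $F$ respects $\oplus$. In particular the trivial one does, so the zero of $\oplus$ is $1$. Write $x_1\oplus x_2$ as a word $v(x_1,x_2,x_3)$, and put $w(x,y)=v(x,y,1)$. The endomorphism $(x_1,x_2,x_3)\mapsto(y,z,1)$ shows that $y\oplus z=w(y,z)$ for all $y,z\in F$.

Thus $w$ is commutative and associative on $F$, with neutral element $1$. These laws involve at most three variables, so they hold in $G$. For commuting $x,y$ we have $w(x,y)=w(x,1)w(1,y)=xy$. Hence $x^{-1}$ is an inverse of $x$ for $w$.
\end{proof}

\section{Abelian Group Representability of Direct Powers}
\label{sec:powers}

We now show that $50$ subgroups suffice in Proposition \ref{pro:word}. The difficulty is that $50$ subgroups provide a bounded number of indices, while $G$ may have any number of subgroups. We first force the representing abelian group to have coordinates like those of a direct power. We then store the orders of all intersections of subgroups of $G$ as the digits of a single order.

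\subsection{Coordinates}

Put $g=|G|$ and $\ell(i)=\lfloor\log_2i\rfloor$. Let $m=2^L-1$ with $L\ge2$. The sets on which $\ell$ is constant divide $\{1,\ldots,m\}$ into \emph{blocks} of lengths $1,2,\ldots,2^{L-1}$. Let
\[
\Delta=\{(i,j):0\le j<i\le m\},\qquad X=G^\Delta.
\]
A partial injection $\varphi$ of $\Delta$ defines an endomorphism of $X$. It moves the entry at $\delta$ to $\varphi(\delta)$, discards that entry if $\varphi(\delta)$ is undefined, and fills the remaining positions with $1$. This construction respects composition. We use seven such endomorphisms:
\begin{gather*}
T:(i,j)\mapsto(i,j-1),\qquad S:(i,j)\mapsto(i+1,j),\\
D:(i,0)\mapsto(2i,0),\qquad W:(i,0)\mapsto(2i+1,0),\qquad E:(i,0)\mapsto(2^i,0),\\
U:(i,0)\mapsto(i+1,0),\quad V:(i+1,0)\mapsto(i,0)\qquad\text{when }\ell(i)=\ell(i+1).
\end{gather*}
Each rule is undefined at all other positions, and whenever its value lies outside $\Delta$.

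The subgroup $Z=\ker T$ is the copy of $G^m$ supported on the positions $(i,0)$, which we call $i$ for short. Let $B\le Z$ be the factor at position $1$. The rules give
\begin{equation}\label{eq:rel}
\begin{gathered}
TS=ST,\qquad W=SD,\qquad DS=SW,\qquad ES=DE,\\
UD=W,\qquad UW=DU,\qquad VW=D,\qquad VD=WV,\\
D=E=S\text{ on }B,\qquad U(B)=V(B)=1,\qquad S(X)\subseteq T(X),
\end{gathered}
\end{equation}
and also
\begin{equation}\label{eq:sizes}
|X|=g^{m(m+1)/2},\qquad |Z|=g^m,\qquad |B|=|Z\cap\ker S|=|Z\cap S^{-1}(B)|=g.
\end{equation}

Suppose that $\wt X$ satisfies the conclusion of Lemma \ref{lem:transfer} for $\Fc=(\id,T,S,D,W,E,U,V)$ and a list $\Yc$ containing $B$. We omit the tildes on endomorphisms, and write $\wt Z$ for the kernel of $T$ in $\wt X$. Then $\wt B\le\wt Z$, and \eqref{eq:rel} and \eqref{eq:sizes} hold in $\wt X$.

\begin{lem}\label{lem:coord}
For $i\ge1$, let $e_i$ be the restriction of $S^{i-1}$ to $\wt B$. Then $e_i=0$ for $i>m$, and $(b_i)\mapsto\sum_{i=1}^me_i(b_i)$ is an isomorphism $\wt B^m\to\wt Z$. In these coordinates, $S,D,W,E,U,V$ act on $\wt Z$ by the same rules as on $Z$.
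\end{lem}

\begin{proof}
Since $S$ commutes with $T$, it preserves $\wt Z$. Its kernel there has order $g$, so $|S^t\wt Z|\ge g^{m-t}$. From $ST=TS$ and $S\wt X\subseteq T\wt X$ we get $S^t\wt X\subseteq T^t\wt X$ by induction. Therefore
\[
|\wt X|\ \ge\ \prod_{t=0}^m\frac{|T^t\wt X|}{|T^{t+1}\wt X|}
=\prod_{t=0}^m|T^t\wt X\cap\wt Z|
\ \ge\ \prod_{t=0}^m|S^t\wt Z|\ \ge\ g^{m(m+1)/2}\,|S^m\wt Z|.
\]
By \eqref{eq:sizes}, $S^m\wt Z=0$.

The last equalities in \eqref{eq:sizes} give $\wt B\cap S\wt Z=0$. As $|S\wt Z|=g^{m-1}$, it follows that $\wt Z=\wt B+S\wt Z$. Iterating gives $\wt Z=\sum_{i=1}^me_i(\wt B)$. The map $\wt B^m\to\wt Z$ is thus onto, and both groups have order $g^m$.

By \eqref{eq:rel}, $De_1=Ee_1=e_2$, $DS=S^2D$ and $ES=DE$. Induction on $i$ gives
\[
De_i=e_{2i},\qquad We_i=e_{2i+1},\qquad Ee_i=e_{2^i}.
\]
Finally, $Ue_1=Ve_1=0$, and
\[
Ue_{2i}=e_{2i+1},\qquad Ue_{2i+1}=DUe_i,\qquad Ve_{2i+1}=e_{2i},\qquad Ve_{2i}=WVe_i.
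\]
These recursions determine $U$ and $V$ on $\wt Z$, and the stated rules satisfy them.
\end{proof}

\begin{lem}\label{lem:blocks}
Every subgroup of $\wt Z$ invariant under $U$ and $V$ has the form $\bigoplus_{i=1}^me_i(P_{\ell(i)})$ for some subgroups $P_0,\ldots,P_{L-1}$ of $\wt B$.
\end{lem}

\begin{proof}
On $\wt Z$, the map $1-UV$ is the projection onto the first positions of the blocks, and $1-VU$ is the projection onto the last positions. The blocks have distinct lengths. So for $0\le j<L$ the map
\[
\Theta=(1-VU)\,U^{2^j-1}\,(1-UV)
\]
moves the entry at $2^j$ to $2^{j+1}-1$ and discards all other entries. For $0\le a,c<2^j$, the map $V^a\Theta V^c$ then moves the entry at $2^j+c$ to $2^{j+1}-1-a$ and discards all others. A subgroup invariant under all these maps has the stated form.
\end{proof}

\subsection{Encoding the Subgroups}

\begin{pro}\label{pro:fifty}
For every group $G$ there is an integer $k\ge1$ with the following property: if $G^k$ is representable for $n=50$, then $G$ is representable for all $n$.
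\end{pro}

\begin{proof}
Let $H_1,\ldots,H_N$ be all the subgroups of $G$. Put $z_t=2^{2^t}$. Choose $t_0$ with $(1+1/g)^{z_{t_0}}>g$, and then $q$ with $2^q\ge\max(t_0,2N)$. Use the construction above with
\[
M=2^{q+N+1},\qquad L=2^M,\qquad m=2^L-1.
\]
Take $k=4|\Delta|$, so that $G^k=X^4$, and assume that this group is representable for $n=50$.

\smallskip
\noindent{\bf Step 1. The subgroups.}
Define subgroups $C_t,C'_t$ of $G$ for $t\ge0$ as follows, where $1\le a,b\le N$. Put $C_t=H_a$ if $1\le t<M$ and the odd part of $t$ is $2a-1$. Put $C'_t=H_b$ if $t\ge1$ and $\ell(t)=q+b$. All other terms of the two sequences equal $G$. In particular $C_t=C_t'=G$ for $t\ge M$. Inside $Z=G^m$, let
\[
K_0=G\times\prod_{i=2}^mC_{\ell(\ell(i))},\qquad K_1=\prod_{i=1}^mC_{\ell(i)},\qquad K_2=\prod_{i=1}^mC_i,
\]
and define $K_0',K_1',K_2'$ in the same way from the $C'_t$. These subgroups have the following properties.
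\begin{itemize}
\item[(i)] $K_0,K_1,K_0',K_1'$ are invariant under $U$ and $V$.
\item[(ii)] $K_{j+1}=Z\cap E^{-1}(K_j)$ and $K'_{j+1}=Z\cap E^{-1}(K'_j)$ for $j=0,1$.
\item[(iii)] $D(K_2)\subseteq K_2$ and $U(K_2')\subseteq K_2'$.
\end{itemize}
For (ii), note that $\ell(2^i)=i$, and that $E$ discards exactly the positions $i\ge L$, where $K_1,K_2,K_1',K_2'$ have the factor $G$.

Apply Lemma \ref{lem:transfer} with the eight endomorphisms above and the seven subgroups $B,K_0,K_1,K_2,K_0',K_1',K_2'$. This is possible since $4+4\cdot8+2\cdot7=50$. By part (b) of that lemma, the groups $\wt K_j,\wt K'_j$ lie in $\wt Z$ and satisfy (i)--(iii). The orders of $K_0$, $K_0'$ and $K_0\cap K_0'$ are also preserved.

\smallskip
\noindent{\bf Step 2. Their abelian counterparts.}
By (i) and Lemma \ref{lem:blocks}, $\wt K_0=\bigoplus e_i(P_{\ell(i)})$. Put $P_i=\wt B$ for $i\ge L$. By (ii) and Lemma \ref{lem:coord}, $\wt K_1=\bigoplus e_i(P_i)$. Using (i) again, $P_i=Q_{\ell(i)}$ for $i\ge1$, where $Q_t\le\wt B$, and $Q_t=\wt B$ for $t\ge M$. Together with (ii), this gives
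\[
\wt K_0=e_1(P_0)\oplus\bigoplus_{i=2}^me_i(Q_{\ell(\ell(i))}),\qquad \wt K_2=\bigoplus_{i=1}^me_i(Q_i).
\]
The same argument gives subgroups $P_0'$ and $Q'_t$ describing $\wt K'_0$ and $\wt K_2'$.

\smallskip
\noindent{\bf Step 3. Reading the digits.}
We claim that for $t_0\le t<M$,
\begin{equation}\label{eq:digits}
|Q_t|=|C_t|,\qquad|Q'_t|=|C'_t|,\qquad|Q_t\cap Q'_t|=|C_t\cap C'_t|.
\end{equation}
Suppose the first equality fails, and take the largest $t$ for which it does. Compare the factors in $|\wt K_0|=|K_0|$. Those at positions $i\ge z_{t+1}=z_t^2$ cancel. At each of the $z_t(z_t-1)$ positions $z_t\le i<z_{t+1}$, the factors are $|Q_t|$ and $|C_t|$. These are distinct integers between $1$ and $g$, so the larger is at least $1+1/g$ times the smaller. At each of the remaining $z_t-1$ positions, the factors differ by a ratio of at most $g$. Hence
\[
(1+1/g)^{z_t(z_t-1)}\le g^{z_t-1},
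\]
which contradicts $t\ge t_0$. The other two equalities follow in the same way from $K_0'$ and $K_0\cap K_0'$, since intersections are taken coordinatewise on both sides.

\smallskip
\noindent{\bf Step 4. The representation.}
For $1\le a,b\le N$, let $t(a,b)$ be the unique integer $t$ with odd part $2a-1$ and $\ell(t)=q+b$. It satisfies $t_0\le t<M$, $C_t=H_a$ and $C'_t=H_b$.

By (iii), $Q_t\subseteq Q_{2t}$ for $1\le t<M$. We have $t(a,b+1)=2t(a,b)$, and $|Q_{t(a,b)}|=|H_a|$ by \eqref{eq:digits}. So $A_a=Q_{t(a,b)}$ does not depend on $b$. Likewise $Q'_t\subseteq Q'_{t+1}$ inside the block where $\ell=q+b$, and all the $Q'_t$ in this block have order $|H_b|$. So $A'_b=Q'_{t(a,b)}$ does not depend on $a$. Now \eqref{eq:digits} gives
\[
|A_a\cap A'_b|=|H_a\cap H_b|\qquad(1\le a,b\le N).
\]
Taking $a=b$ shows that $A'_a=A_a$. If $H_c=H_a\cap H_b$, the displayed equalities show that $A_c$ lies in $A_a\cap A_b$ and has the same order. Thus $H_a\mapsto A_a$ preserves orders and intersections. Since $|\wt B|=|G|$, the group $\wt B$ represents every list of subgroups of $G$.
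\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm:main}
Fix $n\ge50$. For a finite group $G$, the following are equivalent.
\begin{enumerate}
\item Every direct power of $G$ is abelian group representable for $n$.
\item Every direct power of $G$ is uniformly abelian group representable for any number of subgroups.
\item $G$ is verbally abelian.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (1). Proposition \ref{pro:fifty}, applied to each power of $G$, shows that every power is representable for any number of subgroups. Proposition \ref{pro:word} then gives (3).

Assume (3). The word $w$ also defines an abelian group law on $G^k$. Every subgroup of $G^k$ is finite and closed under $w$, so it is a subgroup for this law. The identity map is therefore subgroup preserving, and (2) follows. Clearly (2) implies (1).
\end{proof}

\section{Abelian Group Representability of Powers of Metabelian Groups, $2$-Groups and $3$-Groups}
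\label{sec:meta}

We now make Theorem \ref{thm:main} explicit for a family which contains all the dihedral, quasi-dihedral and dicyclic groups of \cite{TMO}. We write $\gamma_i$ for the terms of the lower central series and $[x,y]=x^{-1}y^{-1}xy$. Commutators are left-normed. The proof below uses a fixed point of an automorphism; verbal commutativity and such fixed points were studied together by Khukhro \cite{Khu}.

\begin{lem}\label{lem:meta}
If $P$ is a verbally abelian $p$-group, then $\gamma_p(P)\le P''$.
\end{lem}

\begin{proof}
Let $\oplus$ be given by the word $w$. Since $1\oplus1=1$, its zero is $1$. Let $F$ be the free group on $x_1,\ldots,x_p$ in the variety generated by $P/P''\gamma_{p+1}(P)$. It is a finite metabelian $p$-group of class at most $p$. On $F$ the operation $\oplus$ is commutative and associative with neutral element $1$, because these are laws of $P$. On $F/F'$ it is the usual product, as in the proof of Proposition \ref{pro:word}.

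The automorphism $\sigma:x_i\mapsto x_{i+1}$, with indices modulo $p$, fixes $x_1\oplus\cdots\oplus x_p$. This element has the form $yc$ with $y=x_1\cdots x_p$ and $c\in F'$. Write $F'$ additively. Since $\sigma(y)=y[y,x_1]$, we obtain
\begin{equation}\label{eq:fixed}
[y,x_1]=(1-\sigma)c.
\end{equation}

Let $\delta_i$ be the endomorphism of $F$ which kills $x_i$ and fixes the other generators. The operator $\Pi=\prod_i(1-\delta_i)$ on $F'$ commutes with $\sigma$. It fixes a commutator in the generators if all $p$ generators occur in it, and kills it otherwise. In a metabelian group, the entries of a commutator after the first two may be permuted freely. So $J=\Pi F'$ is generated by the commutators $u_{ij}=[x_i,x_j,\ldots]$ in which each generator occurs once.

We have $u_{ij}=-u_{ji}$, and the metabelian identity $[a,b,d][b,d,a][d,a,b]=1$ gives $u_{ij}+u_{jk}+u_{ki}=0$ for distinct $i,j,k$. Hence $J$ is generated by the elements $u_{i+1,i}=\sigma^{i-1}u_{21}$.

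Now $[y,x_1]=\sum_{j\ge2}[x_j,x_1]^{x_{j+1}\cdots x_p}$. Expand this using $u^x=u+[u,x]$. The only term involving all the generators is $u_{21}$. Applying $\Pi$ to \eqref{eq:fixed} therefore gives $u_{21}\in(1-\sigma)J$, and so $J=(1-\sigma)J$. But $1-\sigma$ is nilpotent on the $p$-group $J$, since $\sigma^p=1$. Thus $J=0$.

It follows that $u_{21}=1$ is a law of $P/P''\gamma_{p+1}(P)$. So $\gamma_p$ and $\gamma_{p+1}$ coincide in the nilpotent group $P/P''$, and both are trivial there.
\end{proof}

\begin{thm}\label{thm:explicit}
Let $n\ge50$, and let $G$ be a group whose Sylow $p$-subgroups are metabelian for all primes $p\ge5$. Then all direct powers of $G$ are representable for $n$ if and only if $G$ is nilpotent and, for every prime $p$, its Sylow $p$-subgroup has class less than $p$.
\end{thm}

\begin{proof}
For sufficiency, apply Theorem \ref{thm:paa} to each Sylow subgroup of $G^k$ and take the product of the representations.

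Conversely, $G$ is nilpotent by Theorem \ref{thm:tmo} and verbally abelian by Theorem \ref{thm:main}. Each Sylow $p$-subgroup $P$ is then verbally abelian, so $\gamma_p(P)\le P''$ by Lemma \ref{lem:meta}. If $p\ge5$, then $P''=1$. If $p\le3$, then $P''\le\gamma_4(P)\le\gamma_{p+1}(P)$. In both cases $\gamma_p(P)=1$.
\end{proof}

\begin{cor}
Let $n\ge50$.
\begin{enumerate}
\item For a prime $p$ and an integer $c\ge1$, all $p$-groups of class at most $c$ are representable for $n$ if and only if $c<p$.
\item Every non-abelian $2$-group has a direct power which is not representable for $n$.
\end{enumerate}
\end{cor}

\begin{proof}
The wreath product of two cyclic groups of order $p$ is metabelian of class $p$. By Theorem \ref{thm:explicit}, one of its powers is not representable for $n$. Together with Theorem \ref{thm:paa}, this gives (1). Part (2) is a special case of Theorem \ref{thm:explicit}.
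\end{proof}

Dihedral $2$-groups are representable for all $n$, and representability passes to direct products of groups of coprime orders \cite{TMO}. Part (2) shows that coprimality cannot be dropped when $n\ge50$.

\section{Conclusions}

The classification of abelian group representable groups for $n=2$ extends unchanged to $n=3$, and for $n=4$ the only further condition is the Ingleton inequality. When all direct powers are considered, the answer no longer depends on $n$ once $n\ge50$: one obtains the verbally abelian groups.

We have not classified individual groups for a fixed $n\ge5$, nor groups whose powers are all representable for a fixed $n$ between $5$ and $49$. Neither the constant $50$ nor the very large exponent $k$ in Proposition \ref{pro:fifty} has been optimized. What is the least constant for which Theorem \ref{thm:main} holds? Is there an absolute constant $n_0$ such that a single group representable for $n_0$ is representable for all $n$? Finally, Step 3 of Proposition \ref{pro:fifty} relies on exact equality of orders. If all powers of $G$ satisfy every linear information inequality valid for abelian groups, must $G$ be verbally abelian?

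\begin{thebibliography}{99}

\bibitem{Chan} T. H. Chan, \emph{Group characterizable entropy functions}, Proc. IEEE Int. Symp. Inform. Theory, 2007; arXiv:cs/0702064.

\bibitem{CY} T. H. Chan and R. W. Yeung, \emph{On a relation between information inequalities and group theory}, IEEE Trans. Inform. Theory 48 (2002).

\bibitem{Coo} C. D. H. Cooper, \emph{Words which give rise to another group operation for a given group}, Proc. Second Int. Conf. Theory of Groups, Lecture Notes in Math. 372, Springer, 1974.

\bibitem{Cra} D. A. Craven, \emph{The Ingleton inequality holds for metacyclic groups and fails for supersoluble groups}, arXiv:2505.22565.

\bibitem{Csi} L. Csirmaz, \emph{Exploring the entropic region}, arXiv:2509.12439.

\bibitem{Gro} J. R. J. Groves, \emph{Regular $p$-groups and words giving rise to commutative group operations}, Israel J. Math. 24 (1976).

\bibitem{HRSV} D. Hammer, A. Romashchenko, A. Shen and N. Vereshchagin, \emph{Inequalities for Shannon entropy and Kolmogorov complexity}, J. Comput. System Sci. 60 (2000).

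\bibitem{Kha} S. Khazaei, \emph{Separating Abelian and homomorphic entropy cones}, arXiv:2608.09543.

\bibitem{Khu} E. I. Khukhro, \emph{Verbal commutativity and fixed points of automorphisms of finite $p$-groups} (Russian), Mat. Zametki 25 (1979), no. 4.

\bibitem{KP} E. W. Kiss and P. P. P\'alfy, \emph{A lattice of normal subgroups that is not embeddable into the subgroup lattice of an Abelian group}, Math. Scand. 83 (1998).

\bibitem{MC} F. Mat\'u\v{s} and L. Csirmaz, \emph{Entropy region and convolution}, arXiv:1310.5957.

\bibitem{MS} F. Mat\'u\v{s} and M. Studen\'y, \emph{Conditional independences among four random variables I}, Combin. Probab. Comput. 4 (1995).

\bibitem{Paa} P. Paajanen, \emph{Finite $p$-groups, entropy vectors and the Ingleton inequality for nilpotent groups}, arXiv:1308.2069.

\bibitem{TMO} E. K. Thomas, N. Markin and F. Oggier, \emph{On abelian group representability of finite groups}, arXiv:1212.1298.

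\end{thebibliography}

\end{document}
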